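# Information Limits of Distinct and Repeated Gaussian Pilots in Massive MIMO-OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pilots in a massive MIMO-OFDM link occupy $N_f$ tones of $N_t$ symbols, and the training vectors are either distinct across tones (the DBD model) or repeated (the RBD model). We determine the mutual information between the channel and the received pilots in both models. We assume Gaussian training vectors, $N_t\le N_T$, and independence of the $N_T$ transmit angular bins. The law of each bin is otherwise arbitrary, subject to a power constraint. The answer is the minimum of a single-antenna functional, taken over block diagonal matrices for DBD and over all matrices for RBD. The normalized error vanishes as $N_T\to\infty$, uniformly in $N_f$ for DBD and whenever $N_f=o(N_T^2)$ for RBD. For sparse, frequency-stationary channels with one receive antenna, the DBD formula depends essentially on $N_tN_f$ alone once the tones have a small restricted isometry constant for the taps of one angular bin. The same holds for RBD with random tones if $N_f$ is also small compared with the effective delay spread. Neither condition can simply be dropped.**

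## I. Introduction

The cost of learning a wideband channel grows with the size of the transmit array. A designer who can afford $N_{tr}$ pilots must choose how to divide them between $N_f$ tones and $N_t$ symbols, and whether to change the training vector from tone to tone.

Shakeri, Taki, de Almeida, Ghassemi and Bajwa [1] formulated these choices through the *distinct block diagonal* (DBD) and *repetitive block diagonal* (RBD) models. They asked *whether the product $N_{tr}=N_tN_f$ determines the estimation performance by itself*. Their sufficient condition for DBD involves only $N_{tr}$, but it does not cover large $N_t$, and they left RBD without a guarantee. In their experiments the split mattered, and DBD outperformed RBD at small training budgets.

Restricted isometry results for block diagonal, Kronecker and hierarchical designs [2]–[4] hold up to constants and logarithms, which is too coarse to resolve such effects. Sharper results exist for $\ell_1$ recovery with decoupled blocks [5] and for Gaussian channels [6].

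For general priors and a single tone, the mutual information is given by the replica formula [7], proved in [8], [9]. Vector-valued unknowns of fixed dimension are treated in [10], and [11] uses the replica method to compare equal and different sensing matrices. Here the dimension is the number of tones, which often exceeds the number of antennas. The rigorous formulas with growing dimension that we know of, such as [12] for a spiked matrix model, require it to grow much more slowly than the system size.

We prove a formula for both models with a nonasymptotic error bound (Theorem 1). It requires Gaussian pilots, $N_t\le N_T$, and independent transmit angular bins. It allows any tone set and any delay structure, including delays off the grid. The number of tones is unrestricted for DBD and may be $o(N_T^2)$ for RBD.

The formula shows that repeating the pilots can only lose information asymptotically, and it gives the size of the loss. It also determines the minimum mean squared error, up to a vanishing amount of side information. In Section IV we use it to answer the question of [1] for stationary sparse channels.

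The upper bound is an interpolation in the tradition of [9], [13]. The lower bound follows the cavity scheme of [14] with a random order parameter, as in [15]. Like [8], it shows that a fresh measurement is nearly Gaussian. The new step is to prove this for a measurement whose dimension may exceed the number of antennas.

*Notational Convention:* We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms, and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random vector. The symbols $w$ and $z$ denote independent $\mathcal{CN}(0,I)$ noise. Logarithms are natural. The constant $C$ depends only on the signal-to-noise ratio $P$ and may change from line to line.

## II. Problem Formulation

Consider $N=N_T$ transmit antennas, $N_R$ receive antennas and $N_0$ subcarriers. The channel is constant over $N_t=\beta N$ symbols, where $0<\beta\le1$. Apply the unitary DFT across the transmit array. Let $h_t\in\mathbb C^m$, with $m=N_RN_f$, collect the responses of angular bin $t$ at the receive antennas and pilot tones, and put $H=(h_1,\dots,h_N)$.

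Training vectors are $\mathcal{CN}(0,I/N)$, a law that the DFT preserves. The received symbols are

$$y_l=N^{-1/2}\sum_{t=1}^N B_{lt}h_t+w_l,\qquad l=1,\dots,N_t. \tag{1}$$

The $m$ coordinates are partitioned into *groups* of size at most $g$. Each $B_{lt}$ is diagonal and constant on every group. Its values are $\mathcal{CN}(0,1)$, independent over $l$, $t$ and the groups.

- In the DBD model the groups are the tones, so $g=N_R$.
- In the RBD model there is one group, so $g=m$.

Other partitions describe training vectors shared within sub-bands. We write $[X]$ for the block diagonal part of a matrix $X$ with respect to the groups, so that $\mathbb E\,B_{lt}XB_{lt}^*=[X]$.

The receiver knows the pilots and may have side information $\omega_t$ about bin $t$. We assume that the pairs $(h_t,\omega_t)$ are independent of one another, of the pilots and of the noise, and that

$$\frac1N\sum_t\mathbb E|h_t|^2\le Pm. \tag{2}$$

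Independence of the bins is the usual idealization of the virtual channel representation [16]. The bins may have different laws. All mutual informations below are conditioned on the pilots and the side information.

Our object is $\mathcal I=I(H;y_1,\dots,y_{N_t})$. For positive definite $m\times m$ matrices $S$ and $R$, define

$$J(S)=\frac1N\sum_tI(h_t;S^{1/2}h_t+z),\qquad \chi(R)=\operatorname{tr}R-m-\log\det R\ge0,$$

and

$$\Psi=\min\big\{J(\beta R)+\beta\chi(R):\ 0\prec R\preceq I,\ R=[R]\big\}. \tag{3}$$

The function $J$ involves one angular bin at a time, so it is a single-antenna quantity. We write $\Psi_{\rm DBD}$ and $\Psi_{\rm RBD}$ for the two main cases. Taking $R=I$ gives $\Psi\le\beta Pm$.

## III. Mutual Information Under the DBD and RBD Models

We first recall the calculus of Gaussian channels.

**Proposition 1** ([17], [18])**.** *Let $X$ have a finite second moment, and let $K$ be its posterior covariance given $S^{1/2}X+z$, where $S\succeq0$. The mutual information is increasing and concave in $S$, with differential $\operatorname{tr}(dS\,\mathbb EK)$, and $\mathbb EK$ is decreasing in $S$. If $X$ has moments of all orders, then in real coordinates*

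$$d\,\mathbb EK=-\mathbb E[K\,dS\,K]. \tag{4}$$

In real coordinates we view $\mathbb C^m$ as $\mathbb R^{2m}$, double all covariances, and halve all traces, including the one that defines $\|\cdot\|_F$. The Hermitian covariance is then the complex-linear part of $K$, and $[K]$ denotes its block diagonal part. The formulas extend to singular $S$ by adding $\delta I$ and letting $\delta\to0$.

**Theorem 1.** *Under the assumptions of Section II, let $\gamma=1/N+g/N^2$. Then*

$$N\Psi-CNm\,\gamma^{1/7}\ \le\ \mathcal I\ \le\ N\Psi+Pm\sqrt{N_t}. \tag{5}$$

The proof uses four lemmas and the following identities for a Poisson variable $k$ of mean $\mu$:

$$\partial_\mu\mathbb Ef(k)=\mathbb E[f(k+1)-f(k)],\qquad \mathbb E[kf(k)]=\mu\,\mathbb Ef(k+1). \tag{6}$$

**Lemma 1.** *The upper bound in (5) holds.*

*Proof:* Fix $R$ as in (3). For $\tau\in[0,1]$, observe a Poisson number of symbols with mean $\tau N_t$, together with $((1-\tau)\beta R)^{1/2}h_t+z_t$ for every $t$. Let $V(\tau)$ be the resulting information about $H$. Let $\bar E$ be the expected posterior covariance of $h_t$, averaged over $t$.

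The prediction error of one more symbol has covariance $I+[\bar E]$. By the maximum entropy property of the Gaussian law, that symbol adds information at most

$$\log\det(I+[\bar E])\le\operatorname{tr}(R\bar E)+\chi(R).$$

Here we used $\log\det X\le\operatorname{tr}(RX)-m-\log\det R$ and $R=[R]$. Proposition 1 and (6) now give

$$V'\le N_t\big(\operatorname{tr}(R\bar E)+\chi(R)\big)-N\beta\operatorname{tr}(R\bar E)=N\beta\chi(R).$$

Since $V(0)=NJ(\beta R)$, optimizing over $R$ gives $V(1)\le N\Psi$. Each symbol adds at most $Pm$, so $\mathcal I\le V(1)+Pm\sqrt{N_t}$. ∎

For the lower bound, fix $\varepsilon,b\in(0,1]$ and $\nu\in[1,N]$, and define an auxiliary system.

- It has $n\sim{\rm Poisson}(\nu)$ independent bins. Each is a copy of $(h_t,\omega_t)$ for a uniformly random index $t$ known to the receiver.
- Each bin $h$ has the extra side information $\sqrt\varepsilon\,h+z$.
- There are $k\sim{\rm Poisson}(b\nu)$ symbols of the form (1), with $\nu^{-1/2}$ in place of $N^{-1/2}$.

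Let $\mathcal D$ be everything the receiver knows, including $n$ and $k$. Let $F_b(\nu)$ be the mutual information between the bins and the symbols. Put

$$E=\nu^{-1}\sum_{t\le n}[\operatorname{Cov}(h_t\mid\mathcal D)],\qquad\text{so that }\mathbb E\operatorname{tr}E\le Pm.$$

Let $y=x+w$ be a fresh symbol with pilots $B$, and define

$$\xi=(I+E)^{-1/2}\big(y-\mathbb E[x\mid\mathcal D,B]\big),$$

$$\kappa=\mathbb E\log\det(I+E)-I(x;y\mid\mathcal D,B). \tag{7}$$

Since $\mathbb E[\xi\xi^*\mid\mathcal D]=I$, the number $\kappa$ is the expected relative entropy of the law of $\xi$ given $(\mathcal D,B)$ with respect to $\mathcal{CN}(0,I)$. In particular, $0\le\kappa\le Pm$.

**Lemma 2.** *We have $\int_0^1\kappa^2\,db\le Cm^2\varepsilon^{-2}(1/\nu+g/\nu^2)$.*

*Proof:* Let $\mathcal D_r$, for $0\le r\le1$, consist of $\mathcal D$, $B$ and an observation $\sqrt r\,x+w$. Realize these observations with one Brownian motion, so that $\mathcal D_r$ is a filtration. Define $E_r$ as $E$, with $\mathcal D_r$ in place of $\mathcal D$. By the law of total covariance, $E_r$ is a matrix supermartingale starting at $E$. Also, $E_1$ is distributed as $E$ with $k+1$ symbols.

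*Step 1: a rotation identity.* Put $x_1=x$, and let $x_0$ be a second noiseless symbol with independent pilots. Work in real coordinates and condition on both sets of pilots. The extra side information ensures that all the moments needed for (4) are finite.

Set $x_1^\theta=x_1\cos\theta+x_0\sin\theta$ and $x_0^\theta=x_0\cos\theta-x_1\sin\theta$. The joint law of the pilots is invariant under this rotation. Therefore

$$\mathbb E\big[\operatorname{Cov}(x_0^\theta,x_1^\theta\mid\mathcal D,\text{pilots},\sqrt r\,x_1^\theta+w)\,\big|\,\mathcal D\big]$$

does not depend on $\theta$.

Differentiate at $\theta=0$ using (4). For the pair $(x_0,x_1)$, the derivative of $S$ has off-diagonal blocks $rI$ and zero diagonal blocks. Writing $K_{ij}$ for the posterior covariance blocks at $\theta=0$, we obtain

$$\mathbb E[K_{11}\mid\mathcal D]=\mathbb E[K_{00}-rK_{00}K_{11}-rK_{01}^2\mid\mathcal D].$$

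At $\theta=0$ the posterior of the channel does not depend on the pilots of $x_0$. Averaging over these pilots replaces $K_{00}$ by $E_r$. Hence

$$(I+rE)\,\mathbb E[K_{11}\mid\mathcal D]=E+\mathbb E\big[(E_r-E)(I-rK_{11})-rK_{01}^2\,\big|\,\mathcal D\big]. \tag{8}$$

This is a matrix form of the measurement-MMSE relation in [9].

By Proposition 1,

$$\kappa=\int_0^1\mathbb E\operatorname{tr}\big((I+rE)^{-1}E-K_{11}\big)\,dr.$$

Applying (4) in the variable $r$ gives

$$\int_0^1\mathbb E\|K_{11}\|_F^2\,dr\le Pm,\qquad\int_0^1\mathbb E\|K_{01}\|_F^2\,dr=d,$$

where $d=\mathbb E\operatorname{tr}(E-E_1)\le Pm$. Put $v=\sup_r\mathbb E\|E_r-E\|_F^2$. Multiply (8) by the contraction $(I+rE)^{-1}$, take traces, and apply Cauchy–Schwarz. This gives $\kappa\le(1+\sqrt P)\sqrt{mv}+d$, so

$$\kappa^2\le Cm(v+d). \tag{9}$$

*Step 2: large eigenvalues.* Fix a group. Let $Z$ be the matrix whose columns are the noise vectors of the extra side information, restricted to that group. Since $\sqrt\varepsilon\,h_t+z_t$ is known,

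$$\operatorname{Cov}(h_t\mid\mathcal D_r)=\varepsilon^{-1}\operatorname{Cov}(z_t\mid\mathcal D_r).$$

The corresponding block of $E_r$ therefore has norm at most $\mathbb E[(\varepsilon\nu)^{-1}\|Z\|_{op}^2\mid\mathcal D_r]$.

Gaussian concentration gives $\|Z\|_{op}^2\le C_0(n+g+\zeta^2)$ with $\mathbb E\zeta^4\le C_0$, for an absolute constant $C_0$. Thus $(\varepsilon\nu)^{-1}\|Z\|_{op}^2\le\Lambda/2+\Xi$, where

$$\Lambda=\frac{2C_0(1+g/\nu)}\varepsilon,\qquad\Xi=\frac{C_0((n-\nu)_++\zeta^2)}{\varepsilon\nu},\qquad\mathbb E\,\Xi^2\le\frac C{\varepsilon^2\nu}.$$

The function $\phi(s)=s(s-\Lambda)_+$ is convex and nondecreasing on $[0,\infty)$, and $\phi(\Lambda/2+\Xi)\le\Xi^2$. Jensen's inequality, applied to each block, yields $\mathbb E\operatorname{tr}\phi(E_r)\le Cm/(\varepsilon^2\nu)$.

Since $E_r\preceq\Lambda I+(E_r-\Lambda I)_+$, every random matrix $0\preceq D\preceq E_r$ satisfies

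$$\mathbb E\operatorname{tr}(E_rD)\le\Lambda\,\mathbb E\operatorname{tr}D+\frac{Cm}{\varepsilon^2\nu}. \tag{10}$$

*Step 3: telescoping.* For $r\le r'$, the matrix $D=E_r-\mathbb E[E_{r'}\mid\mathcal D_r]$ lies between $0$ and $E_r$, and

$$\mathbb E\|E_{r'}-E_r\|_F^2=\mathbb E\|E_{r'}\|_F^2-\mathbb E\|E_r\|_F^2+2\,\mathbb E\operatorname{tr}(E_rD).$$

Add this identity for the intervals $[0,r]$ and $[r,1]$, and use (10):

$$v\le\mathbb E\|E_1\|_F^2-\mathbb E\|E\|_F^2+2\Lambda d+\frac{Cm}{\varepsilon^2\nu}.$$

By (6),

$$\mathbb E\|E_1\|_F^2-\mathbb E\|E\|_F^2=\nu^{-1}\partial_b\mathbb E\|E\|_F^2,\qquad d=-\nu^{-1}\partial_b\mathbb E\operatorname{tr}E.$$

Moreover, (10) with $D=E$ gives $\mathbb E\|E\|_F^2\le\Lambda Pm+Cm/(\varepsilon^2\nu)$. Integrating over $b$, we find

$$\int_0^1(v+d)\,db\le Cm\varepsilon^{-2}(1/\nu+g/\nu^2).$$

Together with (9), this proves the lemma. ∎

The next lemma is a variant of the Wasserstein continuity of entropy due to Polyanskiy and Wu [19].

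**Lemma 3.** *Let $U$ and $\xi$ be independent vectors with finite second moments. If $\xi$ has relative entropy $\Delta$ with respect to $\mathcal{CN}(0,I)$, then*

$$I(U;U+\xi)\ge I(U;U+z)-4(\|U\|+\|\xi\|)\sqrt\Delta.$$

*Proof:* Let $U'$ be an independent copy of $U$, and set

$$f(u,v)=-\log\mathbb E\exp\big(-|u-U'|^2-2\operatorname{Re}\langle u-U',v\rangle\big).$$

In the Gaussian channel with output $y$, the posterior of $U$ has density $e^{f(u,y-u)}$ with respect to the prior. The variational bound for mutual information therefore gives $I(U;U+\xi)\ge\mathbb Ef(U,\xi)$, with equality when $\xi=z$.

The function $f$ is concave in $v$, with gradient $2(u-\hat U(u+v))$, where $\hat U$ is the posterior mean in the Gaussian channel. The posterior weight decreases with $|y-U'|$, so $|y-\hat U(y)|^2\le\mathbb E|y-U'|^2$. Hence

$$\|U-\hat U(U+\xi)\|\le2\|U\|+2\|\xi\|.$$

By Talagrand's inequality [20], $\xi$ and $z$ can be coupled, independently of $U$, so that $\|\xi-z\|^2\le\Delta$. Bound $f(U,z)-f(U,\xi)$ by the tangent at $\xi$ and apply Cauchy–Schwarz. ∎

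**Lemma 4.** *For $b\le\beta$,*

$$F_b'(\nu)\ge(b/\beta)\Psi-\varepsilon Pm-C\sqrt{m\kappa}-Cm/\sqrt\nu.$$

*Proof:* Put $R=(I+E)^{-1}$. This random matrix is always admissible in (3). The parameter $\nu$ controls the number of bins, the number of symbols and the gain. Differentiating in each, by (6) and Proposition 1, gives

$$F_b'=\mathbb E\,a(k)+b\,I(x;y\mid\mathcal D,B)-b\,\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid\mathcal D,B,y). \tag{11}$$

Here $a(k)$ is the increase in information when an independent bin $h_0$ is added to a system with $k$ symbols. By the chain rule, $a(k)$ is the information that those symbols carry about $h_0$. In particular, $0\le a(k)\le kPm/\nu$.

By (7), the second term of (11) equals $b(-\mathbb E\log\det R-\kappa)$. The linear estimator with gain $I-R$ bounds the expected trace in the third term by $\mathbb E\operatorname{tr}(I-R)$. So the last two terms together are at least $b\,\mathbb E\chi(R)-\kappa$.

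For the first term, (6) with $\mu=b\nu$ and Cauchy–Schwarz give

$$\mathbb E[a(k+1)-a(k)]=\mu^{-1}\mathbb E[(k-\mu)a(k)]\le Pm\sqrt{2/\nu}.$$

It remains to bound $\mathbb E\,a(k+1)$ from below.

In each group, apply a unitary matrix across the $k+1$ symbols that maps the pilot vector $q$ of $h_0$ to $(0,\dots,0,|q|)$. This preserves the joint law of the noise and of the other pilots. The observations become $\mathcal D$, which does not involve $h_0$, together with $B$ and

$$\Gamma h_0+y.$$

Here $\Gamma$ is diagonal, with value $|q|/\sqrt\nu$ on each group.

Apply Lemma 3 with $U=R^{1/2}\Gamma h_0$ and the vector $\xi$ defined above. We do so conditionally on $\mathcal D$, $B$, $\Gamma$, and the index and side information of $h_0$. We have $\mathbb E|U|^2\le2Pm$ and $\mathbb E|\xi|^2=m$. By Cauchy–Schwarz, replacing $\xi$ with $z$ costs at most $C\sqrt{m\kappa}$.

Next, $|q|^2$ has mean $\mu+1$ and variance $2\mu+1$, so $\mathbb E(|q|-\sqrt\mu)^2\le4$. Thus $\tilde U=(bR)^{1/2}h_0$ satisfies $\|U-\tilde U\|^2\le4Pm/\nu$. Along the segment from $U$ to $\tilde U$, Proposition 1 bounds the derivative of the information by $2\max(\|U\|,\|\tilde U\|)\,\|U-\tilde U\|$. Replacing $U$ with $\tilde U$ therefore costs at most $Cm/\sqrt\nu$.

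Finally, $R$ is independent of the new bin, and the extra side information carries at most $\varepsilon Pm$ nats about that bin. Altogether,

$$\mathbb E\,a(k)\ge\mathbb EJ(bR)-\varepsilon Pm-C\sqrt{m\kappa}-Cm/\sqrt\nu.$$

By concavity, $J(bR)\ge(b/\beta)J(\beta R)$, so $J(bR)+b\chi(R)\ge(b/\beta)\Psi$ for every value of $R$. Since $\kappa\le\sqrt{Pm\kappa}$, the lemma follows. ∎

*Proof of Theorem 1:* By Lemma 1, only the lower bound remains. Take $\varepsilon=\gamma^{1/7}$. If $\varepsilon\ge\beta$, the bound follows from $\Psi\le\beta Pm$, so assume $\varepsilon<\beta$.

We claim that $\mathcal I\ge F_b(N)$ for $b\le\beta$. This follows from three observations.

1. The extra side information is independent of the symbols given $H$. Conditioning on it can only decrease the mutual information.
2. The information is increasing and concave in the number of symbols. By Jensen's inequality, a Poisson number with mean $bN\le N_t$ gives no more.
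3. The information is concave in the number of independent copies of each bin. Indeed, the increment from one more copy is the information about that copy, and a further independent interferer decreases this by data processing. Apply Jensen's inequality to one bin at a time, replacing its single copy by a ${\rm Poisson}(1)$ number of copies.

The resulting system is the auxiliary system with $\nu=N$, which proves the claim.

Now average Lemma 4 over $b\in[\beta-\varepsilon,\beta]$. On this interval, $(b/\beta)\Psi\ge\Psi-\varepsilon Pm$. Hölder's inequality and Lemma 2 give

$$\frac1\varepsilon\int_{\beta-\varepsilon}^{\beta}\sqrt{m\kappa}\,db\le Cm\,\varepsilon^{-3/4}\gamma^{1/4}(N/\nu)^{1/2}.$$

Integrate over $\nu\in[1,N]$ and use $F_b(1)\ge0$:

$$\mathcal I\ge(N-1)\Psi-CNm\big(\varepsilon+\varepsilon^{-3/4}\gamma^{1/4}+N^{-1/2}\big).$$

Each term in parentheses is at most $\gamma^{1/7}$, and $\Psi\le Pm$. ∎

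### A. Discussion

The two models differ only in the set over which (3) is minimized. Hence $\Psi_{\rm RBD}\le\Psi_{\rm DBD}$, with equality exactly when the unrestricted problem has a block diagonal minimizer. More generally, refining the groups never lowers $\Psi$.

For fixed $N_R$, the normalized error in (5) vanishes for DBD whatever the number of tones. For RBD our lower bound needs $N_f=o(N_T^2)$, and we do not know whether this restriction is necessary.

The formula also governs the error in estimating the whole band. Let $\theta_t\in\mathbb C^{m_0}$, with $m_0=N_RN_0$, be the full response of bin $t$, so that $h_t$ is a subvector. Assume that the $\theta_t$ are independent with finite second moments, and take

$$\omega_t=\sqrt{\lambda m/m_0}\,\theta_t+z_t.$$

The value $\lambda=0$ means no side information. Let $\mathrm{mse}(\lambda)$ be the minimum mean squared error per entry of $(\theta_t)$ in the system (1). Let $\mathrm{mse}_1(\lambda)$ be the same quantity when each bin is estimated from $\omega_t$ and $(\beta R_\lambda)^{1/2}h_t+z$, where $R_\lambda$ is any minimizer of (3).

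**Corollary 1.** *With $\eta=\gamma^{1/14}$, for every $\lambda\ge0$,*

$$\mathrm{mse}(\lambda+\eta)\le\mathrm{mse}_1(\lambda)+C\eta,\qquad\mathrm{mse}_1(\lambda+\eta)\le\mathrm{mse}(\lambda)+C\eta.$$

*Proof:* Add the information $\sum_tI(\theta_t;\omega_t)$ carried by the side channel itself to both $\mathcal I$ and $N\Psi$, and divide by $Nm$. By Theorem 1, the two resulting functions of $\lambda$ differ by at most $C\eta^2$.

The first is concave with derivative $\mathrm{mse}$. The second is a minimum of concave functions and has $\mathrm{mse}_1$ as a supergradient. Compare their increments over $[\lambda,\lambda+\eta]$. ∎

An approximate ordering of the two models holds without independent bins or Gaussian pilots. It therefore also covers the off-grid multipath channel of [1] and random-phase training vectors. The constant is familiar from correlation-gap arguments [21].

**Proposition 2.** *For any joint law of the bins satisfying (2), and any law of the training vectors with finite power,*

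$$\mathcal I_{\rm DBD}\ge\big(1-(2\pi N_t)^{-1/2}\big)\,\mathcal I_{\rm RBD}.$$

*Proof:* Observe ${\rm Poisson}((1-\tau)N_t)$ RBD symbols. On each tone, also observe an independent ${\rm Poisson}(\tau N_t)$ number of pilots with their own training vectors. Let $V(\tau)$ be the information about $H$.

Observations are independent given $H$. So the information added by one RBD symbol is at most the sum of what its tones would add separately. By (6), $V'\ge0$.

Concavity in each count gives $V(1)\le\mathcal I_{\rm DBD}$. It also gives $V(0)\ge\mathcal I_{\rm RBD}\,\mathbb E\min(k/N_t,1)$ for $k\sim{\rm Poisson}(N_t)$. This expectation equals $1-e^{-N_t}N_t^{N_t}/N_t!$, and Stirling's bound finishes the proof. ∎

## IV. Dependence on the Numbers of Tones and Symbols

In this section $N_R=1$ and there is no side information. Let $h_t=Ac_t$, where $c_t\in\mathbb C^L$ holds $L\le N_0$ delay taps and $A$ has entries $e^{-2\pi\mathrm ifl/N_0}$, with $f$ ranging over the pilot tones.

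We assume *frequency stationarity*: the law of each $c_t$ is invariant under $c(l)\mapsto e^{2\pi\mathrm il/N_0}c(l)$. Independent uniform tap phases suffice. Define

$$p_l=\frac1N\sum_t\mathbb E|c_t(l)|^2,\qquad P=\sum_lp_l,\qquad L_{\rm eff}=P^2\Big/\sum_lp_l^2.$$

Let $\mathcal J(S)=N^{-1}\sum_tI(c_t;S^{1/2}c_t+z)$. With $\alpha=N_{tr}/N_T=\beta N_f$ and $\chi(r)=r-1-\log r$, put

$$\Psi_\infty=\min_{0<r\le1}\{\mathcal J(\alpha rI)+\alpha\chi(r)\}.$$

This number depends on the training only through $N_{tr}$.

**Theorem 2.** *Suppose that each $c_t$ has at most $s$ nonzero taps. Let $\delta$ be the restricted isometry constant of $A/\sqrt{N_f}$ of order $2s$. Then*

$$\Psi_\infty-7\alpha P\delta^{1/3}\le\Psi_{\rm DBD}\le\Psi_\infty. \tag{12}$$

*If the tone set is a uniformly random subset of size $N_f$, then also*

$$\Psi_\infty-\alpha P\Big(7\,\mathbb E\delta^{1/3}+\sqrt{N_f/L_{\rm eff}}\Big)\le\mathbb E\Psi_{\rm RBD}\le\Psi_\infty. \tag{13}$$

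*Proof:* Averaging $A^*A$ over the modulations gives $N_fI$. Stationarity and concavity then imply $J(\beta rI)=\mathcal J(\beta rA^*A)\le\mathcal J(\alpha rI)$. This proves both upper bounds.

For the lower bounds we may assume $0<\delta\le1$. The case $\delta>1$ is trivial because $\Psi_\infty\le\alpha P$, and the case $\delta=0$ follows by taking a limit.

Let $M(S)$ be the gradient of $\mathcal J$, that is, the average expected posterior covariance of the taps. It is an average of matrices $\frac12(c-c')(c-c')^*$, where $c$ and $c'$ are posterior samples. Their difference is $2s$-sparse, so

$$\big|\operatorname{tr}\big((\beta A^*A-\alpha I)M(S)\big)\big|\le\alpha P\delta\quad\text{for all }S\succeq0. \tag{14}$$

A similar comparison through pairwise distances underlies [22].

Fix an admissible $R$. For $r\in(0,1)$, let $\Pi_r$ be its spectral projection onto the eigenvalues above $r$, and put

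$$D=\beta A^*\Pi_rA,\qquad S_1=\beta rA^*A,\qquad S_0=\alpha rI,\qquad e(r)=\operatorname{tr}M(S_0).$$

Differentiate $J$ along the path $\beta\min(R,r)$, where the minimum acts on eigenvalues. Since $M$ is decreasing,

$$J(\beta R)\ge\int_0^1\operatorname{tr}(DM(S_1))\,dr. \tag{15}$$

By (14), $|\mathcal J(S_1+X)-\mathcal J(S_0+X)|\le\alpha P\delta$ for every $X\succeq0$. Comparing increments in the direction $D$, and using concavity, gives for $\tau>0$

$$\operatorname{tr}(DM(S_1))\ge\operatorname{tr}(DM(S_0+\tau D))-2\alpha P\delta/\tau.$$

The matrix $M(S_0)-M(S_0+\tau D)$ is positive semidefinite, and $D\preceq\beta A^*A$. So (14) also gives

$$\operatorname{tr}\big(D(M(S_0)-M(S_0+\tau D))\big)\le\alpha\big(e(r)-\operatorname{tr}M(S_0+\tau D)\big)+2\alpha P\delta.$$

Furthermore, $\mathcal J(S_0+\tau D)-\mathcal J(S_0)\le2\alpha P\tau$. Comparing increments of size $\alpha\eta I$ gives, for $\eta>0$,

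$$\operatorname{tr}M(S_0+\tau D)\ge e(r+\eta)-2P\tau/\eta.$$

Take $\tau=\delta^{2/3}$ and $\eta=\delta^{1/3}$, and note that $\int_0^1(e(r)-e(r+\eta))\,dr\le P\eta$. Then (15) becomes

$$J(\beta R)\ge\beta\int_0^1\operatorname{tr}\big(\Pi_rAM(S_0)A^*\big)\,dr-7\alpha P\delta^{1/3}.$$

By stationarity, $M(S_0)$ is diagonal, with entries at most $p_l$. Hence $AM(S_0)A^*=e(r)I+O_r$, where $O_r$ has zero diagonal.

Let $\rho_j$ be the eigenvalues of $R$. The term $e(r)I$ contributes $N_f^{-1}\sum_j\mathcal J(\alpha\rho_jI)$. Adding $\beta\chi(R)=N_f^{-1}\sum_j\alpha\chi(\rho_j)$ gives at least $\Psi_\infty$.

For DBD, $\Pi_r$ is diagonal, so $\operatorname{tr}(\Pi_rO_r)=0$ and (12) follows.

For RBD, $|\operatorname{tr}(\Pi_rO_r)|\le\sqrt{N_f}\,\|O_r\|_F$. The difference of two distinct random tones is uniform on the nonzero residues modulo $N_0$. Parseval's identity therefore gives $\mathbb E\|O_r\|_F^2\le N_f^2\sum_lp_l^2$, and (13) follows. ∎

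Combining Theorems 1 and 2, the information per pilot under DBD is

$$\frac{\mathcal I_{\rm DBD}}{N_{tr}}=\frac{\Psi_\infty}{\alpha}+O\big(\delta^{1/3}+\beta^{-1}N_T^{-1/7}\big).$$

For random tones, $\delta\to0$ in probability once $N_f\gg s\log^4N_0$ [23]. If also $N_t\gg N_T^{6/7}$, then only $N_{tr}$ matters. The requirement on $N_f$ involves the sparsity $s$ of one angular bin, while the whole channel may have $N_Ts$ nonzero coefficients.

RBD achieves the same value, on average over the tone set, if in addition $N_f\ll L_{\rm eff}$ and $\beta\gg\gamma^{1/7}$. Outside these ranges the split can matter, as the following explicit case shows.

**Corollary 2.** *Let the tones be equispaced over the band, and let the taps be independent. For $0\le j<N_f$, put $u_{tj}=\sum_{l\equiv j\ ({\rm mod}\ N_f)}c_t(l)$ and*

$$\psi_j(r)=\frac1N\sum_tI(u_{tj};\sqrt{\alpha r}\,u_{tj}+z)+\beta\chi(r).$$

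*Then, with $r$ ranging over $(0,1]$,*

$$\Psi_{\rm DBD}=\min_r\sum_j\psi_j(r),\qquad\Psi_{\rm RBD}=\sum_j\min_r\psi_j(r).$$

*Proof:* The vector $h_t$ is $\sqrt{N_f}$ times the unitary DFT of the independent variables $u_{tj}$. Hence $AM(S_1)A^*$ has constant diagonal. For diagonal $R$, inequality (15) then gives $J(\beta R)\ge N_f^{-1}\sum_fJ(\beta R_{ff}I)$. A scalar $R$ is therefore optimal, which proves the first formula.

Under RBD, an inverse DFT across the tones splits (1) into $N_f$ scalar systems that are independent given the pilots. Their informations add. Replicate every bin equally often, keep $\beta$ fixed, and let the number of copies tend to infinity. Applying Theorem 1 to the whole system and to each scalar system gives the second formula. ∎

For example, take i.i.d. $\mathcal{CN}(0,P/L)$ taps and fix $N_{tr}$.

- If $N_f$ divides $L$, both models give $\Psi/\alpha=\min_r\{\beta^{-1}\log(1+\beta rP)+\chi(r)\}$. This strictly decreases with $N_t$, so more tones are better.
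- If $N_f\ge L$, then $\Psi_{\rm DBD}=\Psi_\infty$ for every split. In contrast, $\Psi_{\rm RBD}=L\min_r\{\log(1+\alpha rP/L)+\beta\chi(r)\}$ strictly increases with $N_t$, so under RBD more symbols are better.

## V. Conclusion

For Gaussian pilots and independent angular bins, one variational formula gives the information delivered by both distinct and repeated training. It identifies a range of sparse stationary channels and tone sets in which only the total number of pilots matters, and it quantifies the dependence on the split outside that range.

Several questions remain. Our lower bound for RBD does not reach numbers of tones of order $N_T^2$ or more. We have not extended the formula to constant-modulus pilots or to leakage between transmit angular bins. Finally, the results concern optimal estimators, and they do not say when an efficient algorithm attains these limits.
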